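# Slow, weakly nonlinear critical input erases intrinsic criticality from the responses of excitatory Ising networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heavy-tailed correlations in neural activity can be generated by a circuit near a phase transition or inherited from latent input. It has been proposed that responses to transient perturbations separate the two, because a critical circuit should relax slowly whatever its input. The case in which circuit and input are both critical was left unresolved. We treat it for three-dimensional networks of stochastic binary neurons with symmetric excitatory synapses of bounded range and strength, driven by $\phi^4$ input. For any nonzero input gain, we prove that if the input is sufficiently close to critical, sufficiently weakly nonlinear and sufficiently slow, then every such network forgets every perturbation exponentially fast. The rate is uniform in the network size, weights and biases, so no retuning restores a critical response, bistability or a Griffiths tail. The autocovariance meanwhile inherits the tail exponent of the input. The proof is an Imry–Ma argument for a system out of equilibrium.

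---

According to the critical brain hypothesis, neural circuits are tuned close to a phase transition. The evidence includes neuronal avalanches [1], long-lived correlations in brain rhythms [2], and thermodynamic signatures in the retina [3]. However, uncoupled neurons that share slow latent input can reproduce many such signatures [4,5]. This has prompted a search for measurements that identify where criticality originates [6,7].

Crosser and Brinkman [7] proposed exciting or suppressing the whole circuit and watching it relax. They argued that the input averages out over trials, so that the relaxation is heavy-tailed exactly when the circuit itself is critical. They supported this with a scaling theory and simulations of a three-dimensional spiking network driven by $\phi^4$ input. Two questions remained: what happens in the doubly critical regime, where their mean-field covariance diverges, and what heterogeneous synapses change. Perturbative arguments indicate that a nonreciprocal coupling between two critical fields is relevant [8], but do not say where it leads.

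In this work we answer both questions for kinetic Ising networks with slow, weakly nonlinear input. A near-critical input of this kind removes the phase transition of the network it drives. The response decays exponentially, uniformly over all symmetric excitatory networks of a given range and maximal strength. This includes networks that are critical or bistable in isolation.

The closest rigorous results concern frozen, independent random fields. These destroy order in two dimensions [9,10], where boundary effects decay exponentially [11,12], but weak fields preserve order in three dimensions [13]. That long-range correlations in a frozen field should raise the threshold dimension is a well-known extension of the Imry–Ma heuristic [14]. Frozen disorder also leaves rare slow regions, which can prevent exponential relaxation even when there is no order [15,16]. For an evolving environment, Stauffer and Vavtar [17] proved rapid mixing of spin systems on slow dynamical percolation. There the edges evolve independently and are subcritical, so the environment itself cuts the graph into finite pieces. Here the synapses stay intact, and the input is non-Gaussian and correlated over long distances and times.

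*Model.—* Neurons occupy the torus $\mathbb T=(\mathbb Z/N\mathbb Z)^3$, with sup-distance $|i-j|$, and have states $s_i=\pm1$. Fix an integer range $\rho\ge1$ and a strength $J_0>0$. A network is *admissible* if its weights satisfy

$$J_{ij}=J_{ji}\ge0,\qquad J_{ij}=0\ \text{ unless }\ 0<|i-j|\le\rho,\qquad \sum_jJ_{ij}\le J_0 .$$

Its biases $\mathcal E_i\in\mathbb R$ are arbitrary. Each neuron has an independent rate-one Poisson clock, and each ring carries an independent uniform mark in $[0,1]$. When its clock rings at time $t$, neuron $i$ becomes $+1$ if the mark is below

$$\phi\Big(2h_i(t)+2\sum_jJ_{ij}s_j\Big),\qquad h_i(t)=\mathcal E_i+\sigma x_i(t/\tau),\tag{1}$$

and $-1$ otherwise. Here $\phi(V)=(1+e^{-V})^{-1}$, $\sigma>0$ is the input gain, and $\tau$ is the time constant of the input. This is the standard stochastic binary neuron [18], or Glauber dynamics. It replaces the Hawkes neuron of Ref. [7] by the basic model of the universality class on which that work's scaling theory rests.

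The input is independent of the clocks and marks. In its own time $u=t/\tau$, it is the stationary solution of

$$dx_i=\big(\Delta x_i-mx_i-gx_i^3\big)\,du+\sqrt2\,dB_i,\qquad g>0,\tag{2}$$

where $\Delta$ is the lattice Laplacian and the $B_i$ are independent Brownian motions. This is the latent process of Ref. [7], with $m=r-6$ and the noise rescaled to unit strength. Its critical point satisfies $-g\le m_c(g)\le0$ (see the End Matter).

Let $s^\pm(t)$ start at time $0$ from all $+1$ and all $-1$, with the same input, clocks and marks. The differential response is

$$R(t)=\max_i\tfrac12\,\mathbb E\big[s_i^+(t)-s_i^-(t)\big]=\max_i\mathbb P\big(s_i^+(t)\ne s_i^-(t)\big).\tag{3}$$

Every other evolution lies between $s^-$ and $s^+$, so $R$ bounds the effect of any perturbation of the state at time $0$.

*Response and covariance.—* Without input, the homogeneous nearest-neighbor network at zero bias has a heavy-tailed response at the critical Ising coupling $J_c$. Above $J_c$ its response does not decay to zero in the limit of large $N$. Our main result is that the input can remove both behaviors.

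**Theorem 1.** *For every $\rho$, $J_0$ and $\sigma>0$ there are $\delta>0$ and $\tau_0,C<\infty$ with the following property. Suppose that*

$$0<g\le\delta,\qquad |m|\le\delta,\qquad \tau\ge\tau_0 .$$

*Then for all $N\ge N_0(\rho,J_0,\sigma,\tau)$, every admissible network satisfies*

$$R(t)\le C\,e^{-t/(C\tau)}\qquad\text{for all }t\ge0.\tag{4}$$

For each $g<\delta$, this window contains the exactly critical input and inputs on both sides of its transition.

The same method shows that sufficiently slow input, critical or not, does not give a subcritical homogeneous network a heavy-tailed response.

**Theorem 2.** *Let the weights equal $J\in[0,J_c)$ between nearest neighbors and vanish otherwise. Let the biases be arbitrary and $\sigma>0$. There are $\tau_0$ and $C$, depending only on $J$ and $\sigma$, such that (4) holds for all $g>0$, $m\in\mathbb R$, $\tau\ge\tau_0$ and $N\ge N_0(J,\sigma,\tau)$.*

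For a neuron $i$ in the steady state, write $C_s(t)=\mathrm{Cov}(s_i(0),s_i(t))$ and $C_x(t)=\mathrm{Cov}(x_i(0),x_i(t/\tau))$.

**Theorem 3.** *Under the hypotheses of Theorem 1 or Theorem 2, for every $\varepsilon>0$ and all $t\ge t_*$,*

$$t^{-\varepsilon}C_x(2t)-t^{-1/\varepsilon}\ \le\ C_s(t)\ \le\ t^{\varepsilon}C_x(t/2)+t^{-1/\varepsilon}.\tag{5}$$

*The threshold $t_*$ depends on $\varepsilon$, $g$, $m$, $\tau$, $|\mathcal E_i|$ and the fixed parameters, but not on $N$.*

Thus if $C_x(t)=t^{-a+o(1)}$ in the limit of large $N$, then $C_s(t)=t^{-a+o(1)}$ too. Tuning the network to its own critical point leaves this exponent unchanged.

*Scaling argument.—* The following heuristic motivates the proofs, which are given in full in the Supplemental Material. Near $g=m=0$, the input averaged over a cube of side $L$ fluctuates by about $L^{-1/2}$. It therefore favors one network state in the cube by an amount $\sigma L^{5/2}$, while the surrounding neurons contribute at most of order $J_0L^2$. At a large but finite scale the input wins, whatever the weights.

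We turn this comparison into a recursion in which the influence of the boundary shrinks by a factor of order $L^{-1/2}$ at each scale. Only finitely many scales are needed, which allows $g>0$. The recursion holds conditionally on the input outside a space-time box. This lets us multiply probabilities over different boxes despite the long-range correlations.

The driven system has no Gibbs description, and $\tau$ is fixed while $N$ grows. There can therefore be regions too slow to follow the input. We show that these regions do not percolate in space-time, because the input is renewed before they can pass a perturbation along.

*Discussion.—* In the regime of Theorem 1, an intrinsically critical network has heavy-tailed correlations whenever its input does, together with an exponentially decaying response. This is the combination that the perturbation test attributes to purely latent criticality. An exponential tail therefore does not show that the synapses are subcritical. The perturbation has no effect on the input, but the input sets the gain of every neuron and does not average out of a nonlinear response.

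Uniformity over networks matters here. If the input merely shifted the critical point, adjusting the weights could compensate. Theorem 1 excludes every admissible choice of fixed weights and biases. It also excludes the slow Griffiths tails that structural heterogeneity has been proposed to supply [19]. Power laws remain possible at times shorter than $C\tau$.

The result has three limitations. First, the bounds on $g$ and $\tau$ depend on $\rho$, $J_0$ and $\sigma$. We do not treat strongly nonlinear input, or the equal time constants simulated in Ref. [7]. Second, the proof needs monotonicity and detailed balance at frozen input, so it does not cover inhibition, directed synapses or the Hawkes model itself. Third, we do not prove that the transition survives weak, time-dependent input far from criticality, although the frozen case [13] suggests that it does.

## End Matter

*Phase diagram of the latent input.—* The process (2) is reversible with respect to the density proportional to $e^{-H}$, where

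$$H(x)=\tfrac12\sum_{\langle ij\rangle}(x_i-x_j)^2+\sum_i\big(\tfrac m2x_i^2+\tfrac g4x_i^4\big).$$

Standard inequalities locate its transition. For $m>0$, $H$ is uniformly convex and correlations decay exponentially. For any $m$, integration by parts and the Lebowitz inequality $\langle x_0^3x_j\rangle\le3\langle x_0^2\rangle\langle x_0x_j\rangle$ [20] give

$$1=\sum_j\big\langle (mx_0+gx_0^3)x_j\big\rangle\le\big(m+3g\langle x_0^2\rangle\big)\sum_j\langle x_0x_j\rangle .$$

If $m\le-g$, this forces $\langle x_0^2\rangle>1/3$. By the infrared bound [21], the nonzero Fourier modes contribute at most $0.253+o(1)$ to $\langle x_0^2\rangle$, so there is long-range order. Hence $-g\le m_c(g)\le0$.

*Response without input.—* Take the homogeneous nearest-neighbor network with $\sigma=0$, zero bias and $N\to\infty$. Then $R(t)$ is at least the spontaneous magnetization, which is positive for $J>J_c$. By finite propagation speed, $R(t)$ is also at least the central magnetization of a cube of radius $Ct$ with plus boundary, up to an exponentially small error. At $J_c$, Simon's inequality [22] bounds that magnetization below by $ct^{-2}$. These known facts are used only for comparison.

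## Supplemental Material

### Appendix A: Basic methodology

We write $Q_i(L)=\{j:|j-i|\le L\}$ and $Q(L)=Q_0(L)$. In Appendices A–E, constants $C,c$ depend at most on $\rho,J_0,\sigma$. We take $N>20L'$, where $L'$ is the largest block size, defined in Appendix E.

*Monotonicity.—* All evolutions use the same clocks and marks. The rule (1) is increasing in the states and in the field. The *upper* and *lower evolutions* of a region $\Lambda\times[t_0,t_1]$ start at $t_0$ from all $+1$ and all $-1$, with the neurons outside $\Lambda$ clamped to that value. Any evolution that obeys (1) inside the region lies between them.

Suppose two evolutions obey (1) in the region and differ at $(i,t)$. They have differed at $i$ either since $t_0$, or since a ring at which they differed at some site within distance $\rho$. Repeating this gives a *disagreement path*. It runs backward in time, makes jumps of length at most $\rho$, and ends at time $t_0$ or outside $\Lambda$.

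*Boundary influence.—* For a frozen field $h$, the clamped dynamics have stationary laws $\mu_\Lambda^\pm$. These are the Ising measures with weight $\exp(\sum_{\{i,j\}}J_{ij}s_is_j+\sum_ih_is_i)$ and plus or minus boundary condition. Set

$$D_i^\Lambda(h)=\mu_\Lambda^+(s_i=1)-\mu_\Lambda^-(s_i=1),\qquad D_i(L;h)=D_i^{Q_i(L)}(h).$$

By the FKG inequality, $\mu_\Lambda^+$ dominates $\mu_\Lambda^-$, and $D_i^\Lambda\in[0,1]$ decreases as $\Lambda$ grows. Since $\partial_{h_j}\mu_\Lambda^\pm(s_i=1)\in[0,\frac12]$,

$$|D_i(L;h)-D_i(L;h')|\le\tfrac12\sum_{j\in Q_i(L)}|h_j-h_j'|.\tag{A1}$$

*Sparse events.—* Given a notion of separation between indices, call a family of events $(A_c)$ *$p$-sparse* if $\mathbb P(\bigcap_{c\in\mathcal C}A_c)\le p^{|\mathcal C|}$ for every finite, pairwise separated set $\mathcal C$. For $p\le1$,

$$\text{the indexwise union of $q$ families that are $p$-sparse is }\ q\,p^{1/q}\text{-sparse}.\tag{A2}$$

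Indeed, there are $q^{|\mathcal C|}$ ways to assign the indices to families, and some family receives at least $|\mathcal C|/q$ of them.

### Appendix B: Two inequalities for a frozen field

The first lemma is a version of the surface-tension estimates of Aizenman and Peled [23] and Aizenman, Harel and Peled [11, Section 4]. We give a direct proof for heterogeneous weights.

**Lemma 1.** *Let $L\ge\rho$. Let $f\ge0$ be supported in $Q_z(2L)$ and equal to $1$ on $Q_z(L)$. For every $h$,*

$$\int_{\mathbb R}\sum_{i\in Q_z(L)}D_i(6L;h+\xi f)\,d\xi\ \le\ \frac{2\rho J_0}{L}\sum_{j\in Q_z(4L)}D_j(L;h).$$

*Proof.* Take $z=0$, $\Lambda=Q(5L)$ and $\Lambda'=Q(2L)$. Let $F=\log(Z_\Lambda^+/Z_\Lambda^-)$, where $Z_\Lambda^\pm$ are the partition functions. Then $\partial_{h_i}F=2D_i^\Lambda\ge0$. As the field in $\Lambda'$ varies, $F$ stays between its limits at $+\infty$ and $-\infty$. Their difference is

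$$\mathcal T=\log\frac{Z^{++}Z^{--}}{Z^{+-}Z^{-+}},$$

where $Z^{ab}$ is the partition function of $\Lambda\setminus\Lambda'$ with outer boundary value $a$ and inner boundary value $b$. Since $\Lambda\subset Q_i(6L)$ for $i\in Q(L)$, the integral in the lemma is at most $\mathcal T/2$.

Choose a shell $S=\{j:k<|j|\le k+\rho\}$ with $3L\le k\le4L-\rho$. Given the states $\eta$ on $S$, its two sides do not interact. Therefore

$$Z^{ab}=\sum_\eta w(\eta)\,O^a(\eta)\,I^b(\eta),$$

where $O^a$ and $I^b$ are the partition functions of the outer and inner sides, and $w$ contains the fields and synapses within $S$. The marginals of $\mu^\pm_{\Lambda\setminus\Lambda'}$ on $S$ are $\pi^+=wO^+I^+/Z^{++}$ and $\pi^-=wO^-I^-/Z^{--}$.

Put $G=\log(\pi^+/\pi^-)$. By Cauchy–Schwarz, followed by Jensen's inequality under each of $\pi^+$ and $\pi^-$,

$$e^{-\mathcal T}\ge\Big(\sum_\eta\sqrt{\pi^+\pi^-}\Big)^2=\pi^+(e^{-G/2})\,\pi^-(e^{G/2})\ge e^{-[\pi^+(G)-\pi^-(G)]/2}.$$

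The factor $w$ cancels from $G$, so flipping one state changes $G$ by at most $4J_0$. In a monotone coupling of $\pi^\pm$, the states at $j\in S$ differ with probability $D_j^{\Lambda\setminus\Lambda'}$. This is at most $D_j(L;h)$, because $Q_j(L)\subset\Lambda\setminus\Lambda'$. Hence

$$\mathcal T\le2J_0\sum_{j\in S}D_j(L;h).$$

Averaging over $\lfloor L/\rho\rfloor\ge L/(2\rho)$ disjoint shells proves the lemma. ∎

**Lemma 2.** *For $L\ge\rho$, let $S=\{j:3L-\rho<|j-i|\le3L\}$, so that $|S|\le234\rho L^2$. Then*

$$D_i(4L;h)\le D_i(L;h)\sum_{j\in S}D_j(L;h).$$

*Proof.* Couple the marginals of $\mu^\pm_{Q_i(4L)}$ on $S$ monotonically. They differ with probability at most $\sum_{j\in S}D_j(L;h)$. If they agree, the conditional laws of $s_i$ coincide. Otherwise the conditional probabilities of $s_i=1$ differ by at most $D_i(3L-\rho;h)\le D_i(L;h)$. ∎

### Appendix C: Path integral estimates for the latent input

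We first control the speed of the input with the forward–backward decomposition of Lyons and Zheng [24].

**Lemma 3.** *For all $g>0$ and $m$,*

$$x(u)-x(0)=\big(B(u)+\tilde B(u)\big)/\sqrt2,$$

*where each of $B$ and $\tilde B$ is a family of independent standard two-sided Brownian motions. The two families need not be independent of each other.*

*Proof.* We have $\sqrt2B(u)=x(u)-x(0)+\int_0^u\nabla H(x)$. Define $\sqrt2\tilde B(u)=x(u)-x(0)-\int_0^u\nabla H(x)$. Then $\tilde B(-u)$ is obtained from the reversed path in the way that $B(u)$ is obtained from $x$. The reversed path has the same law as $x$. ∎

**Lemma 4.** *Let $\kappa,\theta,M>0$ satisfy $m+gM^2/4\ge\kappa$, and put $b=2\kappa^{-1}(1+(\kappa\theta)^{-1})$. For $n$ distinct points $(i_a,u_a)\in\mathbb T\times\theta\mathbb Z$ and $\lambda>0$,*

$$\mathbb P\big(|x_{i_a}(u_a)|>M/2+2+\kappa^{-1}+\lambda\ \text{ for all }a\big)\le e^{-n\lambda^2/(2b)}.$$

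*Proof.* Choose an even convex $C^2$ function $\psi$ that vanishes on $[-M/2,M/2]$ and satisfies $|\psi'|\le1$, $\psi''\le1$ and $\psi(y)\ge|y|-M/2-2$. Put $Y_i=\psi(x_i)$. Convexity gives $\psi'(x_i)\Delta x_i\le\Delta Y_i$ and $\psi'(y)(my+gy^3)\ge\kappa y\psi'(y)\ge\kappa\psi(y)$. By Itô's formula,

$$dY_i\le(\Delta Y_i-\kappa Y_i+1)\,du+\sqrt2\,\psi'(x_i)\,dB_i .$$

The kernel $K_u=e^{u(\Delta-\kappa)}$ is nonnegative and symmetric, with row sums $e^{-\kappa u}$. By stationarity we may apply Duhamel's formula from time $-\infty$, which gives

$$\sum_aY_{i_a}(u_a)\le\frac n\kappa+\sqrt2\sum_j\int\gamma_j(u)\,\psi'(x_j)\,dB_j,\qquad \gamma_j(u)=\sum_{a:u_a>u}K_{u_a-u}(i_a,j).$$

The points are distinct, so $\gamma_j\le1+(\kappa\theta)^{-1}$. Also $\sum_j\int\gamma_j\,du=n/\kappa$. The martingale term therefore has quadratic variation at most $nb$. On the event in question it exceeds $n\lambda$, and the exponential martingale inequality applies. ∎

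The next lemma expresses the criticality of the input: it can be shifted by $L^{-1/2}$ throughout a cube of side $L$ at bounded cost. Fix a smooth $\chi:\mathbb R^3\times\mathbb R\to[0,1]$, supported in $(-2,2)^3\times(-1,1)$ and equal to $1$ on $[-1,1]^3\times\{0\}$. Set

$$v_i(u)=\chi\big((i-z)/L,\ u/L^2\big).$$

**Lemma 5.** *Let $1\le L\le\ell$, $|m|\le\ell^{-4}$ and $M:=(2\ell^2\sqrt g)^{-1}\ge3$. Let $\Phi\ge0$ be a functional of the path on a bounded time interval, vanishing unless $|x|\le M+2$ on $Q_z(2L)\times[-L^2,L^2]$. Then, with an absolute constant $C_0$,*

$$\mathbb E\,\Phi(x)\le C_0\sqrt L\ \mathbb E\int_{|\xi|\le L^{-1/2}}\Phi(x+\xi v)\,d\xi .$$

*Proof.* Work on a large interval $[u_0,u_1]$. As reference measure, take $\sqrt2$ times Brownian motion with a Lebesgue-distributed starting point. By Girsanov's theorem and Itô's formula, the stationary path has density proportional to

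$$\exp\Big(-\tfrac12H(x(u_0))-\tfrac12H(x(u_1))-\int\mathcal V(x)\,du\Big),\qquad \mathcal V=\tfrac14|\nabla H|^2-\tfrac12\sum_i\partial_i^2H .$$

The Cameron–Martin formula gives $\mathbb E\,\Phi(x-\xi v)=\mathbb E[\Phi(x)\,r_\xi(x)]$ for a positive weight $r_\xi$. In the product of opposite shifts the stochastic integrals cancel:

$$-\log(r_\xi r_{-\xi})=\frac{\xi^2}2\int|\dot v|^2\,du+\int\big[\mathcal V(x+\xi v)+\mathcal V(x-\xi v)-2\mathcal V(x)\big]\,du .$$

The second derivative of $\mathcal V$ in direction $v$, at a configuration $y$, is

$$\tfrac12\sum_i\big(-\Delta v_i+(m+3gy_i^2)v_i\big)^2+3g\sum_i\big(y_i\,\partial_iH(y)-1\big)v_i^2 .$$

Suppose $\Phi(x)>0$ and $y=x+\xi'v$ with $|\xi'|\le1$. Then $|y|\le2M$ on the support of $v$ and its neighbors, and $g(2M)^2=\ell^{-4}$. The second derivative is therefore at most $|\Delta v|^2+58\,\ell^{-4}|v|^2$. By scaling, $\int(|\dot v|^2+|\Delta v|^2+\ell^{-4}|v|^2)\,du$ is at most an absolute constant times $L$.

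So for $|\xi|\le L^{-1/2}$ we have $r_\xi+r_{-\xi}\ge2\sqrt{r_\xi r_{-\xi}}\ge1/C_0$ wherever $\Phi>0$. This gives

$$\mathbb E\,\Phi(x)\le C_0\,\mathbb E\big[\Phi(x+\xi v)+\Phi(x-\xi v)\big].$$

Average over $\xi\in[0,L^{-1/2}]$. ∎

### Appendix D: Boundary influence in the presence of latent input

Here $D_i(L;u)$ abbreviates $D_i(L;\mathcal E+\sigma x(u))$. We take $\ell=\rho\,6^\nu$, and $M$ is as in Lemma 5.

**Lemma 6.** *Let $\nu$ be large, depending only on $\rho,J_0,\sigma$. Suppose $|m|\le\ell^{-4}$ and $M\ge3$. Let $U=Q_i(\ell)\times[u-\ell^2,u+\ell^2]$, and let $\Psi\ge0$ be a bounded functional of the input on a bounded set disjoint from $U$. Then*

$$\mathbb E\big[\Psi\,\mathbf 1\{|x|\le M\text{ on }U\}\,D_i(\ell;u)\big]\le\ell^{-50}\,\mathbb E\Psi .$$

*Proof.* Translate so that $(i,u)=(0,0)$. Put $L_k=\rho\,6^k$ for $0\le k\le\nu$. Starting from $R_\nu=\lambda_\nu=0$, define

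$$R_k=R_{k+1}+4L_k,\qquad \lambda_k=\lambda_{k+1}+L_k^{-1/2}.$$

Then $R_0\le\ell$ and $\lambda_0\le2$. Let $A_k=\{|x|\le M+\lambda_k\text{ on }U\}$ and

$$a_k=\mathbb E\Big[\Psi\,\mathbf 1_{A_k}\sum_{j\in Q(R_k)}D_j(L_k;0)\Big].$$

Fix $k<\nu$ and write $L=L_k$. The cubes $Q_z(L)$ with $z\in L\mathbb Z^3\cap Q(R_{k+1})$ cover $Q(R_{k+1})$. For each such $z$, apply Lemma 5 to

$$\Phi=\Psi\,\mathbf 1_{A_{k+1}}\sum_{j\in Q_z(L)}D_j(6L;0).$$

The shift is supported in $U$, so it leaves $\Psi$ unchanged. If $x+\xi v\in A_{k+1}$ and $|\xi|\le L^{-1/2}$, then $x\in A_k$. At time $0$ the shift adds $\sigma\xi v(0)$ to the field. Lemma 1 with $f=v(0)$ thus yields

$$\mathbb E\Phi\le C_0\sqrt L\cdot\frac{2\rho J_0}{\sigma L}\ \mathbb E\Big[\Psi\,\mathbf 1_{A_k}\sum_{j\in Q_z(4L)}D_j(L;0)\Big].$$

The cubes $Q_z(4L)$ lie in $Q(R_k)$, and each site belongs to at most $9^3$ of them. Hence $a_{k+1}\le CL_k^{-1/2}a_k$, with $C$ independent of $\nu$. Since $a_0\le(3\ell)^3\,\mathbb E\Psi$,

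$$a_\nu\le(3\rho\,6^\nu)^3\,C^\nu\,6^{-\nu(\nu-1)/4}\,\mathbb E\Psi .$$

For large $\nu$ this is at most $\ell^{-50}\,\mathbb E\Psi$. ∎

We now pass to larger scales. Define

$$\ell_k=4^k\ell,\qquad I_n=[n\ell^2,(n+1)\ell^2],\qquad W^k_{i,n}=\sup_{u\in I_n}D_i(\ell_k;u).$$

Call $(i,n)$ and $(i',n')$ *$k$-separated* if $|i-i'|>2\ell_k$ or $|n-n'|\ge4$.

**Lemma 7.** *There are $\ell$ and $\delta>0$, depending only on $\rho,J_0,\sigma$, such that the following holds whenever $0<g\le\delta$ and $|m|\le\delta$. For each $k\ge0$ with $2\ell_k+\rho<N$, the events $\{W^k_{i,n}>e^{-2^k}\}$ are $e^{-2^k}$-sparse with respect to $k$-separation.*

*Proof.* We first show that, for every $0$-separated set $\mathcal C$,

$$\mathbb E\prod_{c\in\mathcal C}W_c^0\le(2\ell^{-3})^{|\mathcal C|}.\tag{D1}$$

Attach to $(i,n)$ the box $\hat U=Q_i(\ell)\times(I_{n-1}\cup I_n\cup I_{n+1})$. Separated indices have disjoint boxes. Use the time grid $\theta\mathbb Z$ with $\theta=\ell^{-15}$, and consider four events:

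1. Some $B_j$ oscillates by more than $\ell^{-7}/2$ on a grid interval within $\hat U$.
2. The same holds for some $\tilde B_j$.
3. $|x|>M-1$ at some grid point of $\hat U$.
4. $|x|\le M$ on $\hat U$, and $D_i(\ell;u)>\ell^{-3}/2$ at some grid time $u\in I_n$.

Suppose none occurs. By Lemma 3, $x$ oscillates by at most $\ell^{-7}$ on each grid interval, so $|x|\le M$ on $\hat U$. Then $D_i(\ell;u)\le\ell^{-3}/2$ at all grid times in $I_n$. If $\ell\ge27\sigma$, (A1) gives $W^0_{i,n}\le\ell^{-3}$.

We check that each family is $\ell^{-20}$-sparse. For the first two, this follows for large $\ell$ from independence of increments, since each site and grid interval has failure probability at most $2e^{-\ell/32}$.

The fourth event depends only on the input in $\hat U$. Let $\Psi$ be the indicator that it occurs at all the other indices of $\mathcal C$. Lemma 6, Markov's inequality and a union bound over grid times show that adding one index multiplies the probability by at most $(\ell^{17}+1)\,2\ell^3\,\ell^{-50}\le\ell^{-20}$.

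Now fix $\ell$ large enough for all these statements, with $\ell\ge7488\,e^2\rho$. For the third family, apply Lemma 4 with $\kappa=\ell^{-4}/32$. Its hypothesis holds when $\delta\le\kappa$, because $gM^2/4=2\kappa$. As $\delta\to0$ we have $M\to\infty$, while $\kappa$, $b$ and the number of grid points per box stay fixed. A union bound over one grid point in each box gives $\ell^{-20}$-sparsity for small $\delta$. Such a $\delta$ also ensures the hypotheses of Lemma 6.

By (A2), the union $A_c$ of the four events is $4\ell^{-5}$-sparse, hence $\ell^{-3}$-sparse. Expanding $\prod_c(\ell^{-3}+\mathbf 1_{A_c})$ proves (D1).

The remaining step is a binary-tree renormalization of the kind used for correlated percolation [25]. Suppose $\mathbb E\prod_{c\in\mathcal C}W_c^k\le q_k^{|\mathcal C|}$ for all $k$-separated $\mathcal C$. By Lemma 2, $W^{k+1}_{i,n}$ is bounded by a sum of at most $234\rho\ell_k^2$ products $W^k_{i,n}W^k_{j,n}$, with $2\ell_k<|j-i|\le3\ell_k$. Replacing each index of a $(k+1)$-separated set by such a pair gives a $k$-separated set. We may therefore take $q_{k+1}=234\rho\ell_k^2q_k^2$.

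The numbers $\beta_k=3744\rho\ell_k^2q_k$ satisfy $\beta_{k+1}=\beta_k^2$ and $\beta_0=7488\rho/\ell\le e^{-2}$. Thus $q_k\le e^{-2^{k+1}}$, and Markov's inequality finishes the proof. ∎

### Appendix E: Decay of the response function

The next inequality is the recursion of Martinelli and Olivieri [26], written for an inhomogeneous system.

**Lemma 8.** *Let $h$ be frozen. Let $y_j(t)$ be the probability that the upper and lower evolutions $s^\pm$ of $\Lambda\times[0,\infty)$ differ at $(j,t)$. Then $y_j$ is nonincreasing, and if $Q=Q_j(L)\subset\Lambda$,*

$$y_j(2t)\le D_j(L;h)+2y_j(t)\sum_{i\in Q}y_i(t).$$

*Proof.* Restarting from the extreme states at an intermediate time can only increase disagreement. This proves the first claim.

Let $\eta^\pm$ be the restrictions of $s^\pm(t)$ to $Q$, and let $A=\{\eta^+=\eta^-\}$. Then $\mathbb P(A^c)\le\sum_{i\in Q}y_i(t)$. By restarting at time $t$, the event $A^c$ contributes at most $y_j(t)\mathbb P(A^c)$ to $y_j(2t)$.

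Let $f^\pm(\eta)$ be the probability that $s_j=1$ after time $t$, for the dynamics in $Q$ with boundary $\pm$ and initial state $\eta$. The event $A$ contributes at most $\mathbb E[Y\mathbf 1_A]$, where $Y=f^+(\eta^-)-f^-(\eta^+)$.

The law of $\eta^-$ is dominated by the marginal of $\mu_\Lambda^-$, hence by $\mu_Q^+$. Likewise the law of $\eta^+$ dominates $\mu_Q^-$. The functions $f^\pm$ are increasing and $\mu_Q^\pm$ are stationary, so $\mathbb EY\le D_j(L;h)$.

Finally, $f^-\le\mathbb P(s_j^+(t)=1)$ and $f^+\ge\mathbb P(s_j^-(t)=1)$ everywhere, so $-Y\le y_j(t)$. Hence $\mathbb E[Y\mathbf 1_A]\le D_j(L;h)+y_j(t)\mathbb P(A^c)$. ∎

*Space-time blocks.—* Given an integer $L\ge\rho$ and a time $T>0$, fix a maximal set of sites at mutual distances at least $L$. For $z$ in this set and $n\in\mathbb Z$, the block $(z,n)$ has

$$\text{core }\ Q_z(L)\times(nT,(n+1)T],\qquad \text{hull }\ Q_z(2L)\times[(n-1)T,(n+1)T].$$

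The cores cover space-time. A block *leaks* if the upper and lower evolutions of its hull differ somewhere in its core. Two blocks are *separated* if $|z-z'|>10L$ or $|n-n'|>10$. Given the input, separated blocks leak independently.

**Lemma 9.** *There is an absolute integer $C_*$ with the following property. Consider a region $\Lambda\times[t_0,t_1]$ with $t_0,t_1\in T\mathbb Z$. Suppose the leak events of the blocks with hull in the region are $p$-sparse. Let $k\ge1$, and let $(z,n)$ satisfy $Q_z(C_*kL)\subset\Lambda$ and $t_0+C_*kT\le nT<t_1$. Then the upper and lower evolutions of the region differ in the core of $(z,n)$ with probability at most $(C_*p^{1/C_*})^k$.*

*Proof.* Follow a disagreement path from the core. Call blocks adjacent if $|z-z'|\le3L$ and $|n-n'|\le1$. The blocks whose cores meet the path form a connected set, and none has time index above $n$. The path reaches $\Lambda^c$ or time $t_0$. So if $C_*\ge10$, this set contains a chain of $k$ distinct blocks starting at $(z,n)$, and their hulls lie in the region.

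By monotonicity, every block in the chain leaks. For a large absolute $C_*$, there are at most $C_*^k$ such chains, and each contains at least $k/C_*$ pairwise separated blocks. ∎

*Proof of Theorem 1.* Take $\ell$ and $\delta$ from Lemma 7. Every statement below holds for all large $\tau$, uniformly in the network and in the allowed $g$ and $m$.

**Scales.** Put $\varepsilon_k=\exp(-(3/2)^k)$ and

$$k_0=\lfloor\tfrac18\log_2\log\tau\rfloor,\qquad k_1=\min\{k:\varepsilon_k\le1/\tau\}.$$

Then $k_1=O(\log\log\tau)$. We use two block sizes:

- *Small blocks* have $L=2\ell_{k_1}$ and a duration $T\in[\tau^{1/100},2\tau^{1/100}]$ chosen so that $\ell^2\tau/T$ is an integer.
- *Large blocks* have $L'=(9C_*^2+1)L$ and duration $T'=\ell^2\tau$.

Both $L$ and $L'$ are at most $(\log\tau)^C$. Call the input *good* for the large block $(z',n')$ if, for all $j\in Q_{z'}(2L')$:

(a) $W^k_{j,n}\le e^{-2^k}$ for $n\in\{n'-1,n'\}$ and $k_0\le k\le k_1$;

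(b) $B_j$ and $\tilde B_j$ oscillate by at most $\tau^{-2/5}$ on every subinterval of $I_{n'-1}\cup I_{n'}$ of length $2T/\tau$.

**Step 1: small blocks under good input.** Condition on a good input. Take a small block, with center $z$, whose hull lies in the hull of the large block. Freeze the field at its value at the start of the small hull, and measure time from that instant. With $\Lambda=Q_z(2L)$ in Lemma 8, we claim that for $k_0\le k\le k_1$,

$$y_j(2^{k-k_1}T)\le\varepsilon_k\qquad\text{whenever }|j-z|\le2L-2\ell_k.\tag{E1}$$

For $k=k_0$, let $Q=Q_j(\ell_{k_0})$, so $|Q|\le C(\log\tau)^{3/4}$. As the other states vary, the threshold (1) ranges over an interval of length at most $\tanh J_0$. A mark outside this interval fixes the outcome of the update. With probability at least $c^{|Q|}$, every site of $Q$ rings in a given unit of time and its last mark is of this kind. All initial states in $Q$ then coalesce.

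Comparing with the upper and lower evolutions of $Q$, and each of these with its stationary law, gives

$$y_j(t)\le e^{-2^{k_0}}+2\big(1-c^{|Q|}\big)^{\lfloor t\rfloor}.$$

Here $c^{|Q|}=\tau^{-o(1)}$ and $t=2^{k_0-k_1}T\ge\tau^{1/200}$, so the right side is at most $\varepsilon_{k_0}$.

For the induction, let $|j-z|\le2L-2\ell_{k+1}$. Then (E1) at level $k$ applies throughout $Q_j(\ell_{k+1})$. Lemma 8 and (a) give

$$y_j(2^{k+1-k_1}T)\le e^{-2^{k+1}}+2(2\ell_{k+1}+1)^3\varepsilon_k^2\le\varepsilon_{k+1},$$

because $k\ge k_0$ is large. This proves (E1). In particular, $y_j(t)\le1/\tau$ for $j\in Q_z(L)$ and $t\ge T$.

After the first disagreement at $j$ in $[T,2T]$, the clock of $j$ stays silent for one unit of time with probability $1/e$. The probability of such a disagreement is therefore at most $e\int_T^{2T+1}y_j(t)\,dt\le e(T+1)/\tau$.

Now restore the true field. By (b) and Lemma 3, this changes each threshold by at most $\sigma\tau^{-2/5}$. The true and frozen evolutions coincide unless a mark falls between their thresholds. The small block thus leaks with conditional probability at most

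$$CL^3T\big(\tau^{-1}+\tau^{-2/5}\big)\le\tau^{-1/3}.$$

**Step 2: large blocks under good input.** Given the input, these small leak events are $\tau^{-1/3}$-sparse. Apply Lemma 9 in the hull of the large block, with $k=9C_*$. Every small block whose core meets the large core satisfies its hypotheses. Each contains a disagreement with probability at most $C\tau^{-3}$, and there are at most $C\tau$ of them. So a large block with good input leaks with conditional probability at most $1/\tau$.

By conditional independence, the events "the input is good and the large block leaks" are $1/\tau$-sparse.

**Step 3: bad input is sparse.** Fix $k\in[k_0,k_1]$. Choosing one index $(j,n)$ as in (a) from each of several separated large blocks gives a $k$-separated set. By Lemma 7 and a union bound, failure of (a) at scale $k$ is $p$-sparse, with

$$p=2(4L'+1)^3e^{-2^{k_0}}\le\exp\big(-c(\log\tau)^{1/8}\big).$$

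Failure of (b) for $B$ has probability at most $\tau^C\exp(-c\tau^{0.19})$ and is independent across separated blocks. The same holds for $\tilde B$.

Together with Step 2, the leak event of a large block is covered by at most $k_1+4$ families. Each is $\exp(-c(\log\tau)^{1/8})$-sparse. By (A2), the large leak events are $p'$-sparse, where

$$p'=(k_1+4)\exp\Big(-\frac{c(\log\tau)^{1/8}}{k_1+4}\Big)\longrightarrow0\qquad(\tau\to\infty).$$

**Step 4: conclusion.** Choose $\tau_0$ so that all the above holds, and $C_*(p')^{1/C_*}\le1/e$, for $\tau\ge\tau_0$. Apply Lemma 9 to large blocks with $\Lambda=\mathbb T$ and $t_0=0$. For $t\in(nT',(n+1)T']$ take $k=\lfloor n/C_*\rfloor$, the case $k=0$ being trivial. Then

$$R(t)\le e^{-k}\le e^2\exp\big(-t/(C_*\ell^2\tau)\big).\qquad∎$$

*Proof of Theorem 2.* Ding, Song and Sun [27, Corollary 1.6] proved that, for the nearest-neighbor model with $J<J_c$, there are $C_1,c_1>0$ with $D_i(\ell;h)\le C_1e^{-c_1\ell}$ for every $\ell$ and every field $h$. Hence (D1) holds deterministically for large $\ell$. The restrictions on $g$ and $m$ were used only to obtain (D1), so the rest of the proof applies unchanged. ∎

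### Appendix F: Covariance in the presence of latent input

*Proof of Theorem 3.* Call a quantity *negligible* if it is smaller than every power of $t$, uniformly in $N$. Put $T=(\log t)^2$ and $Q=Q_i(T^2)$. For $t'\in\{0,t\}$, let $\tilde s(t')$ be the state of $i$ at time $t'$ in the upper evolution of $Q\times[t'-T,t']$.

This state differs from its counterpart for $\mathbb T\times[t'-T,t']$ only if a disagreement path leaves $Q$. Such a path needs $k=\lfloor T^2/\rho\rfloor$ successive rings, each within distance $\rho$ of the previous one. The expected number of these sequences is at most $((2\rho+1)^3T)^k/k!$, which is negligible. The counterpart differs from the steady state with probability at most $R(T)$, also negligible by (4).

Given the input, $\tilde s(0)$ and $\tilde s(t)$ are independent. With $F_{t'}(x)=\mathbb E[\tilde s(t')\mid x]$, it follows that $C_s(t)-\mathrm{Cov}(F_0,F_t)$ is negligible.

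Let $\hat x$ be $x$ clipped to $[-K,K]$, where $K=(\log t)^{2/3}$. Define

$$G^+_{t'}=\sigma\sum_{j\in Q}\int_{t'-T}^{t'}x_j(r/\tau)\,dr,\qquad G^-_{t'}=\alpha\int_{t'-1}^{t'}\hat x_i(r/\tau)\,dr,$$

with $\alpha=\sigma e^{-1-2(|\mathcal E_i|+J_0+\sigma K)}=t^{-o(1)}$. We claim that $G^-$, $F-G^-$ and $G^+-F$ are increasing functionals of $x$.

For $G^-$ this is clear. Raising $x_j$ by $a$ raises its threshold by at most $\sigma a/2$. The final state changes, by $2$, only if a mark falls in one of these gaps. This proves the claim for $G^+-F$. For $F-G^-$, condition on the last ring of $i$:

$$\frac{1+F_{t'}}2=e^{-T}+\int_{t'-T}^{t'}e^{-(t'-r)}\ \mathbb E\Big[\phi\Big(2h_i(r)+2\sum_jJ_{ij}s_j(r)\Big)\ \Big|\ x\Big]\,dr .$$

The states $s_j(r)$ increase with $x$, and $\phi'(V)\ge e^{-|V|}/4$. The explicit dependence on $h_i(r)$ for $r\in[t'-1,t']$ then gives the claim.

Increasing functionals of the input are positively correlated (cf. [28]). Indeed, its stationary law satisfies FKG and its drift is cooperative. The path is a limit of schemes that alternate the order-preserving drift flow with independent Gaussian increments. Each scheme is increasing in the initial state and the increments, and positive association passes to the limit. Therefore

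$$\mathrm{Cov}(G_0^-,G_t^-)\le\mathrm{Cov}(F_0,F_t)\le\mathrm{Cov}(G_0^+,G_t^+).$$

Let $P_u$ be the self-adjoint semigroup of the input. Then $\mathrm{Cov}(x_j(0),x_{j'}(u))=\langle P_{u/2}x_j,P_{u/2}x_{j'}\rangle$. By Cauchy–Schwarz and translation invariance this is at most $C_x(\tau u)$. The same formula shows that $C_x$ is nonnegative and nonincreasing. The upper bound above is thus at most $\sigma^2|Q|^2T^2\,C_x(t-T)$.

Lemma 4 with one point gives $x_i$ Gaussian tails uniformly in $N$. So $\|x_i\|_2$ is bounded and $\|x_i-\hat x_i\|_2$ is negligible. The lower bound is thus at least $\alpha^2C_x(t+1)$ minus a negligible term. Both prefactors are $t^{o(1)}$, which proves (5). ∎
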